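# Probabilistic Concepts without Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic concept may be uncertain only because some inputs of a deterministic concept go unobserved. We ask what it costs to explain a learnable class in this way, and we settle the question for the measurement statistics of $n$ quantum spins. This class can be learned from $O(n)$ examples. We prove that every hidden-variable model reproducing it to within a constant less than $1/2$ has VC-dimension $\Omega(2^{n/2})$, and that this order is attained. We also show that the least pseudo dimension of a hypothesis space sufficient for error $\epsilon$ is $\Theta(\min\{2^n,2^{n/2}/\epsilon\})$. The bound on hidden variables persists when the source and the detector may first exchange $o(2^{n/2})$ bits in any number of rounds. The same proof shows that the vector-in-subspace problem in dimension $N$ has randomized communication complexity $\Theta(\sqrt N)$. This closes the gap between Raz's protocol and the $\Omega(N^{1/3})$ bound of Klartag and Regev.

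## 1 Introduction

Here are three people who must predict outcomes that they cannot determine.

An inspector examines circuit boards. A board works exactly when all its joints are sound, but only some joints can be seen. Her prediction is a probability, although the rule behind it is a conjunction.

An applicant asks a bank for a loan. Each loan officer applies an income threshold, and the applicant does not know which officer will read the file. His chances increase with his income, and the rule behind them is a threshold.

A physicist receives identically prepared systems of $n$ spins and performs a different yes-or-no measurement on each. After a modest number of trials she predicts well. A colleague maintains that each system carries hidden instructions fixing its answer to every measurement, and that these are what she ought to be modeling.

All three are learning *probabilistic concepts* (*p-concepts*) in the sense of Kearns and Schapire [14]. Those authors distinguish uncertainty due to unobserved variables from the randomness of a spin, and then treat both in one model. They learn hidden-variable classes directly, and they give a general method for hypothesis spaces of small pseudo dimension. They also note that some learnable classes have infinite pseudo dimension. Learnability is in fact governed by their width of shattering [2].

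This leaves a basic question. In the first two scenarios, the p-concept class is easy to learn because it averages a simple deterministic class. Can the third be explained in the same way? If so, the physicist too has an ordinary deterministic learning problem with some attributes missing.

We show that any such explanation is exponentially more complex than what it explains. Aaronson [1] proved that, for fixed accuracy and confidence, $O(n)$ examples suffice to learn $n$ spins under any distribution on measurements. We prove that the colleague's instructions must form a class of VC-dimension $\Omega(2^{n/2})$, even if they need only reproduce each probability to within $0.49$. A construction matches this bound. We then determine, up to a constant factor, the least pseudo dimension of a hypothesis space that can be used to reach a given small error.

Earlier lower bounds limit the number of hidden states or make structural assumptions. Hardy [12] showed that an exact model needs infinitely many states. Montina [17] showed that an exact model with Markovian dynamics needs exponentially many real variables. The one-way communication bound of Gavinsky et al. [6] shows that naming the state of an accurate model takes $\Omega(2^{n/2})$ bits; see also Gosset and Smolin [9]. None of these bounds the VC-dimension, which can be 1 for an infinite class.

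In learning theory, Alon et al. [3] and Bourneuf, Kiladjian and Thomassé [5] give obstructions to completing a partially defined class to a deterministic class of small VC-dimension. A hidden-variable model has more freedom, since it is randomized and need only be roughly right on average.

Our lower bound also allows the source of the spins to converse with the detector. It therefore bears on the *vector-in-subspace* problem of Kremer [16] and Raz [18]. One party has a unit vector in $\mathbb R^N$ and the other has a subspace of dimension $N/2$. They must decide whether the vector lies in the subspace or is orthogonal to it. A message of $\lceil\lg N\rceil$ qubits suffices, as do $O(\sqrt N)$ classical bits [18]. Klartag and Regev [15] proved that $\Omega(N^{1/3})$ bits are necessary and asked for the tight bound. Grupel [10] obtained $\Omega(\sqrt N)$ for a restricted family of protocols, and we know of no better bound for general ones. We prove $\Omega(\sqrt N)$ for general protocols.

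The proof joins the two extreme cases by a chain of distributions. Each distribution is a mixture of product distributions, and consecutive ones have a likelihood ratio that is exactly linear in the target probability. It remains to bound the correlation of a protocol with one bilinear form under independent inputs. For this we develop the martingale method of Girish, Sinha, Tal and Wu [7], exploiting the different tails of the two inputs.

## 2 The model

A p-concept on a domain $X$ is a function $c:X\to[0,1]$. The *pseudo dimension* $PD(\mathcal G)$ of a class $\mathcal G$ of p-concepts is the VC-dimension of the family of sets $\{(x,\tau):g(x)>\tau\}$, $g\in\mathcal G$. The letter $C$ denotes an absolute constant that may change from line to line.

Let $N=2^n$. A yes-or-no measurement on $n$ spins is a Hermitian $N\times N$ matrix $x$ with eigenvalues in $[0,1]$. A unit vector $\psi\in\mathbb C^N$ defines the p-concept
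$$c_\psi(x)=\langle\psi,x\psi\rangle .$$
We write $\mathcal S_n$ for the class of these p-concepts.

A *hidden-variable model* for a class $\mathcal C$, with *accuracy* $\gamma$ and *dimension* $d$, consists of a random variable $\omega$ and Boolean functions $f_{c,\omega}$ on $X$ such that:

1. $|\mathbf{Pr}_\omega[f_{c,\omega}(x)=1]-c(x)|\le\gamma$ for all $c\in\mathcal C$ and $x\in X$;
2. for every $\omega$, the class $\{f_{c,\omega}:c\in\mathcal C\}$ has VC-dimension at most $d$.

This includes the case in which each target has its own distribution over a fixed class of VC-dimension $d$, since $\omega$ can supply the randomness for the draw. It also lets the class vary with $\omega$.

The examples of [14] have small exact models. Take $\omega$ uniform in $[0,1]$, and let $f_{c,\omega}(x)=1$ when $c(x)>\omega$. This gives dimension at most $PD(\mathcal C)$ for any class, and dimension 1 for the nondecreasing functions.

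A hypothesis space $\mathcal G$ is *$\epsilon$-sufficient* for $\mathcal C$ if, for every $c\in\mathcal C$ and every finitely supported distribution $D$, some $g\in\mathcal G$ has $\mathbf E_{x\in D}|g(x)-c(x)|\le\epsilon$. Every algorithm that learns to variational distance $\epsilon$ uses an $\epsilon$-sufficient space, whatever its sample size and running time.

### 2.1 Interaction

Suppose a *source* holds $c$ and a *detector* holds $x$. In a *$(K,d)$-protocol* they first run a deterministic communication protocol of at most $K$ bits. Each transcript has an associated class of Boolean concepts on $X$, of VC-dimension at most $d$. The source selects a concept $h$ from this class, and the output is $h(x)$.

A *$(K,d)$-simulation* of accuracy $\gamma$ is a random $(K,d)$-protocol whose output is 1 with probability within $\gamma$ of $c(x)$, for all $c$ and $x$. The case $K=0$ is a hidden-variable model. The case $d=0$ is an ordinary public-coin protocol in which the detector gives the answer.

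### 2.2 Three known bounds

**Lemma 2.1 (Haussler [13])** *Let $\mathcal H$ have VC-dimension at most $d$, and let $0<\delta\le1$. For any distribution, there are at most $e(d+1)(2e/\delta)^d$ members of $\mathcal H$ such that each member of $\mathcal H$ disagrees with one of them with probability at most $\delta$.*

**Lemma 2.2 (Warren; see [8])** *Any $q\ge p$ real polynomials of degree at most $\ell\ge1$ in $p$ variables realize at most $(8e\ell q/p)^p$ sign patterns.*

The third bound is a special case of Klartag and Regev's theorem on sampling by equators. We use it only in Section 5.4.

**Lemma 2.3 (Klartag and Regev [15])** *There is a constant $C$ with the following property. Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^m$, and let $\sigma(A),\sigma(B)\ge e^{-u}$, where $1\le u\le\sqrt m/C$. Then a uniformly random pair of orthogonal unit vectors lies in $A\times B$ with probability at least $(1-Cu^2/m)\,\sigma(A)\sigma(B)$.*

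## 3 Constructing hidden variables

We begin with the upper bound. The idea is to keep two independent random sketches of $\psi$. It adapts the estimator of Gosset and Smolin [9], with limited independence as in Alon, Matias and Szegedy [4].

**Theorem 3.1** *For $0<\epsilon<1$, the class $\mathcal S_n$ has an $\epsilon$-sufficient hypothesis space of pseudo dimension $O(\min\{N,\sqrt N/\epsilon\})$. It has a hidden-variable model of accuracy $\epsilon$ whose dimension obeys the same bound.*

**Proof:** We construct a class $\mathcal G$ of the stated pseudo dimension and, for each $\psi$, a random $g_\psi\in\mathcal G$ such that $\mathbf E|g_\psi(x)-c_\psi(x)|\le\epsilon$ for every $x$. Averaging over $D$ then shows that $\mathcal G$ is $\epsilon$-sufficient. Comparing $g_\psi(x)$ with a uniform threshold gives the hidden-variable model.

Let $k=\lceil48\sqrt N/\epsilon\rceil$. If $k>N$, take $\mathcal G=\mathcal S_n$. Each value $c_\psi(x)$ is quadratic in $2N$ real parameters, so Lemma 2.2 gives $PD(\mathcal G)=O(N)$. Assume now that $k\le N$, which implies $\epsilon\ge N^{-1/2}$.

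Index the coordinates by the field with $N$ elements, and let $\chi$ be a nontrivial additive character. Choose independent uniform polynomials $P,P'$ of degree at most 3. For $k$ distinct field elements $l$, define sign vectors by $\xi_l(i)=\chi(P(i)+lP'(i))$. These vectors are pairwise independent, and each has 4-wise independent uniform entries.

Put $A=k^{-1}\sum_l\xi_l\xi_l^T$ and $\zeta=A\psi-\psi$. We have $\mathbf EA=I$, and $\mathbf E|\langle\xi_l,z\rangle|^4\le3\|z\|^4$ for every $z\in\mathbb C^N$. Pairwise independence and the Cauchy–Schwarz inequality therefore give
$$\mathbf E|\langle z,\zeta\rangle|^2\le 3\|z\|^2/k,\qquad\text{and hence}\qquad \mathbf E\|\zeta\|^2\le3N/k .$$

Let $(A',\zeta')$ be an independent copy. Define $g_\psi(x)$ to be the real part of $\langle A\psi,xA'\psi\rangle$, clamped to $[0,1]$. Now
$$\langle A\psi,xA'\psi\rangle-c_\psi(x)=\langle\zeta,x\psi\rangle+\langle x\psi,\zeta'\rangle+\langle\zeta,x\zeta'\rangle .$$
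The right side has root mean square at most $2\sqrt{3/k}+3\sqrt N/k\le\epsilon$. Taking the real part and clamping cannot increase the error.

There are $N^{16}$ choices of the four polynomials. For each choice, include in $\mathcal G$ the clamped real parts of all functions $x\mapsto\langle z,xz'\rangle$, where $z$ and $z'$ lie in the complex spans of the two families of sign vectors. Before clamping, each value is quadratic in $4k$ real parameters, and clamping does not increase the pseudo dimension. If $q\ge4k$ points are shattered, Lemma 2.2 gives $2^q\le N^{16}(4eq/k)^{4k}$. Hence $q=O(k+n)=O(k)$. ■

The hidden-variable model extends to mixed states, by first drawing a pure state from the mixture.

## 4 Correlation under independent inputs

In this section the source and the detector receive independent random inputs. Here and in Section 5.1, protocols are measurable and use finitely many concepts for each transcript. We later arrange this by rounding.

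A *feature* is a bounded, mean-zero function of one party's input, with values in a Euclidean space. The *depth* of a set $A$ of inputs is $u(A)=1+\ln(1/\mathbf{Pr}[A])$. Let $w(u)=\alpha+\beta u$, where $\alpha,\beta\ge0$ are not both zero. A feature $Y$ has *profile* $w$ if every set $A$ of positive probability satisfies
$$\|\mathbf E[Y\mid A]\|^2\le u(A)\,w(u(A)).$$

Let $Y$ and $Z$ be features of the source and the detector, with values in the same space and with profiles $w_Y$ and $w_Z$. On a product of two sets of depth $K$, the squared mean of $\langle Y,Z\rangle$ is at most $K^2w_Y(K)w_Z(K)$. We show that averaging over the transcripts of a protocol saves a factor of $K$.

The device of adding messages to keep conditional covariances small comes from Girish et al. [7], who treat two linear or two quadratic Gaussian features. Hadar et al. [11] obtained a related bound in the linear case by information-theoretic means.

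**Lemma 4.1** *If $\Pi$ is the transcript of a protocol of at most $K\ge1$ bits, then*
$$\mathbf E\Big[\mathbf E[\langle Y,Z\rangle\mid\Pi]^2\Big]\le C\,K\,w_Y(K)\,w_Z(K).$$

**Proof:** We first lengthen the protocol and bound the depths that it reaches. We then estimate the correlation for the longer protocol.

At every stage, the inputs consistent with the transcript form a product set, so the two inputs remain conditionally independent. Consider the source; the detector is treated identically. Let its current set be $A$, with depth $u$ and mean $a=\mathbf E[Y\mid A]$, and write $w=w_Y$. Call $A$ *clean* if the covariance matrix of $Y$ given $A$ has no eigenvalue above $\lambda w(u)$. The constant $\lambda$ is fixed below.

If $A$ is not clean, let $\rho^2$ be the largest eigenvalue and $y$ a corresponding unit eigenvector. A *cleaning message* announces the integer $J$ nearest to $\langle Y-a,y\rangle/\rho$. It has finitely many possible values. We use primes for quantities after a message, and take expectations conditional on the transcript before it.

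Given $J$, the variable $\langle Y,y\rangle$ lies in an interval of length $\rho$, so its conditional variance is at most $\rho^2/4$. Thus
$$\mathbf E\|a'-a\|^2\ge\tfrac34\rho^2\ge\tfrac34\lambda w(u).\tag{1}$$
By Chebyshev's inequality, the probability $p_j$ that $J=j$ is at most $4/j^2$ for $j\ne0$. Hence
$$\mathbf E(u'-u)^3=\sum_jp_j\ln^3(1/p_j)\le C\sum_jp_j^{3/4}\le C.$$
The same bound holds for a one-bit message. Since $u\ge1$, both kinds of message satisfy
$$\mathbf E[u'^3]\le u^3+C_0u^2,\tag{2}$$
where $C_0$ is an absolute constant independent of $\lambda$. Set $\lambda=3(C_0+1)$.

Define the potential
$$\Phi=u^3-\frac{u^2\|a\|^2}{2w(u)}.$$
The profile condition gives $\Phi\ge u^3/2$. The function $u^2/w(u)$ is nondecreasing, $u'\ge u$, and $\mathbf Ea'=a$. So (2) implies
$$\mathbf E\Phi'-\Phi\le C_0u^2-\frac{u^2}{2w(u)}\,\mathbf E\|a'-a\|^2.$$
A one-bit message therefore raises $\Phi$ by at most $C_0u^2$ in expectation. By (1), a cleaning message lowers it by at least 1 in expectation. Initially $\Phi=1$, and always $\Phi\ge1/2$, so the initial set must be clean.

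Now modify the protocol. After each original bit, its sender sends cleaning messages until its set is clean. Thus *whenever one party speaks, the other party's set is clean.*

Let $T_t$ be the transcript after $t$ messages, constant once the protocol ends. Let $u_t$ and $v_t$ be the depths of the source and the detector. Let $R_t$ count the source's cleaning messages so far. Depths never decrease and there are at most $K$ original bits, so
$$\tfrac12\mathbf E[u_t^3]+\mathbf E[R_t]\le1+C_0K\,\mathbf E[u_t^2]\le1+C_0K\,\mathbf E[u_t^3]^{2/3}.$$
This inequality and its counterpart for the detector give, for every $t$,
$$\mathbf E[u_t^3]\le CK^3,\qquad\mathbf E[v_t^3]\le CK^3.\tag{3}$$
They also bound the expected number of cleaning messages. Hence the modified protocol ends with probability 1.

We turn to the correlation. Put $a_t=\mathbf E[Y\mid T_t]$ and $b_t=\mathbf E[Z\mid T_t]$, so that $\mathbf E[\langle Y,Z\rangle\mid T_t]=\langle a_t,b_t\rangle$. Both sequences start at zero, and at most one changes at each step. Therefore
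$$\langle a_t,b_t\rangle=\sum_{i\le t}\langle a_i-a_{i-1},\,b_t-b_{i-1}\rangle+\sum_{i\le t}\langle a_t-a_{i-1},\,b_i-b_{i-1}\rangle.\tag{4}$$

The first sum equals $\mathbf E[\sum_{i\le t}\eta_i\mid T_t]$, where $\eta_i=\langle a_i-a_{i-1},Z-b_{i-1}\rangle$. Condition on $T_{i-1}$ and on the detector's entire input. This fixes $Z$ and $\eta_1,\dots,\eta_{i-1}$, while $a_i-a_{i-1}$ still has mean zero. Thus the $\eta_i$ are orthogonal.

If the detector speaks at step $i$, then $\eta_i=0$. If the source speaks, then the detector's set is clean, and $Z$ is independent of $a_i$ given $T_{i-1}$. Consequently
$$\begin{aligned}
\mathbf E[\eta_i^2]&\le\lambda\,\mathbf E\big[w_Z(v_{i-1})\|a_i-a_{i-1}\|^2\big]\\
&=\lambda\,\mathbf E\big[w_Z(v_{i-1})(\|a_i\|^2-\|a_{i-1}\|^2)\big]\\
&\le\lambda\,\mathbf E\big[w_Z(v_i)\|a_i\|^2-w_Z(v_{i-1})\|a_{i-1}\|^2\big].
\end{aligned}$$
These bounds telescope. By Jensen's inequality and the profile of $Y$, the first sum in (4) has second moment at most $\lambda\,\mathbf E[w_Z(v_t)\,u_t\,w_Y(u_t)]$. Every profile satisfies $w(u)\le(1+u/K)w(K)$. So (3) and Hölder's inequality bound this moment by $CKw_Y(K)w_Z(K)$. The second sum is symmetric.

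Finally, let $t\to\infty$, using bounded convergence. The final transcript determines $\Pi$, so one more application of Jensen's inequality completes the proof. ■

A concept from a VC class can be specified progressively, each further $O(d+1)$ bits halving the remaining error. This standard chaining idea extends the lemma to $(K,d)$-protocols.

**Lemma 4.2** *Let $M$ be the output of a $(K,d)$-protocol, and put $L=K+d+1$. Then*
$$|\mathbf E[M\langle Y,Z\rangle]|\le C\sqrt{L\,w_Y(L)\,w_Z(L)}.$$

**Proof:** For each transcript and each $j\ge1$, apply Lemma 2.1 with $\delta=4^{-j}$, using the detector's distribution conditional on that transcript. Let $M_j$ be the output when the source's concept is replaced by its approximation, and let $M_0=0$. The inputs are conditionally independent, so $\|M-M_j\|_2\le2^{-j}$.

The source can name an approximation with $Cj(d+1)$ bits, and the detector can reply with its value. Hence $M_j-M_{j-1}$ is determined by the transcript $\Pi_j$ of an ordinary protocol of at most $CjL$ bits. By Lemma 4.1,
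$$\begin{aligned}
|\mathbf E[(M_j-M_{j-1})\langle Y,Z\rangle]|&\le\|M_j-M_{j-1}\|_2\,\big\|\mathbf E[\langle Y,Z\rangle\mid\Pi_j]\big\|_2\\
&\le C\,2^{-j}j^{3/2}\sqrt{L\,w_Y(L)\,w_Z(L)}.
\end{aligned}$$
Since $\langle Y,Z\rangle$ is bounded, we may sum over $j$. ■

Our features will be symmetric matrices, with the inner product $\langle Y,Z\rangle=\operatorname{tr}(YZ)$.

**Lemma 4.3** *Let $Q$ be a uniformly random orthogonal projection of rank $r$ in $\mathbb R^m$. Then $Z=mQ-rI$ has profile $25(r+u)$.*

**Proof:** Realize $Q$ as the projection onto the column space of an $m\times r$ matrix $\Gamma$ of independent standard Gaussians. By rotation invariance, $\mathbf E[\Gamma\Gamma^T\mid Q]$ is a constant multiple of $Q$. Taking traces shows that it equals $mQ$.

Let $W$ be symmetric, with trace 0, norm 1 and eigenvalues $\mu_i$. For $0<z\le1/4$, Jensen's inequality gives
$$\mathbf E\,e^{z\langle Z,W\rangle}\le\mathbf E\,e^{z\langle\Gamma\Gamma^T,W\rangle}=\prod_i(1-2z\mu_i)^{-r/2}\le e^{2rz^2}.$$
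The last step uses $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$.

Given a set $A$ of depth $u$, choose $W$ in the direction of $\mathbf E[Z\mid A]$. Jensen's inequality yields $z\|\mathbf E[Z\mid A]\|\le2rz^2+u$. Taking $z=\frac14\sqrt{u/(r+u)}$ gives $\|\mathbf E[Z\mid A]\|\le5\sqrt{u(r+u)}$. ■

## 5 Lower bounds

It suffices to consider real unit vectors $\psi$ and measurements $x$ that project onto a subspace $V\subset\mathbb R^N$ of dimension $N/2$. We write $\theta=c_\psi(x)$. In Sections 5.1 and 5.4, $N$ may be any even number.

### 5.1 A chain of distributions

The orbits of the orthogonal group on pairs $(\psi,V)$ are the level sets of $\theta$. An invariant distribution on pairs is therefore determined by the law of $\theta$. For $1\le r,s\le N/2$, let $D_{r,s}$ be the invariant distribution under which $\theta$ has the beta density proportional to
$$\theta^{r/2-1}(1-\theta)^{s/2-1}.$$
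Write $\mathbf E_{r,s}$ for expectation under $D_{r,s}$, and put $m=r+s$. Then $\theta$ has mean $r/m$ and variance at most $1/(2m)$.

From now on, $s$ is the largest odd integer not exceeding $N/2$. In particular, $m\ge N/2$.

**Lemma 5.1** *Let $M$ be the output of a $(K,d)$-protocol, and put $L=K+d+1$. For $1\le r\le s-2$,*
$$|\mathbf E_{r+2,s}M-\mathbf E_{r,s}M|\le\frac{CL\sqrt{r+L}}{rN}.\tag{5}$$
*Furthermore,*
$$|\mathbf E_{s,1}M-\mathbf E_{1,s}M|\le CL/\sqrt N.\tag{6}$$

**Proof:** Comparing the beta densities shows that $D_{r+2,s}$ has density $m\theta/r$ with respect to $D_{r,s}$. Thus
$$\mathbf E_{r+2,s}M-\mathbf E_{r,s}M=\mathbf E_{r,s}\big[M\,(m\theta/r-1)\big].\tag{7}$$

We next express $D_{r,s}$ as a mixture of product distributions. Choose a uniformly random orthogonal decomposition $\mathbb R^N=U\oplus U'\oplus S$, with dimensions $N/2-r$, $N/2-s$ and $m$. Inside $S$, independently choose a uniform unit vector $\psi$ and a uniform projection $Q$ of rank $r$. Let $V$ be the sum of $U$ and the range of $Q$. The resulting distribution is invariant, and $\theta=\|Q\psi\|^2$ has the required beta law. So this distribution is $D_{r,s}$.

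Fix the decomposition. Then $M$ is the output of a $(K,d)$-protocol on the independent inputs $\psi$ and $Q$. Define matrices on $S$ by
$$Y=m\psi\psi^T-I,\qquad Z=mQ-rI.$$
By Lemma 4.3, they have profiles $25(1+u)$ and $25(r+u)$. Also $\langle Y,Z\rangle=m^2\theta-mr$, so
$$m\theta/r-1=\langle Y,Z\rangle/(rm).$$
Applying Lemma 4.2 to (7), and averaging over the decomposition, proves (5).

For (6) we may assume $L\le\sqrt N$. Summing (5) over odd $r$ gives
$$|\mathbf E_{s,s}M-\mathbf E_{1,s}M|\le\frac{CL}{N}\sum_{r\le N}\left(\frac1{\sqrt r}+\frac{\sqrt L}{r}\right)\le\frac{CL}{\sqrt N}.$$
Replacing $V$ by $V^\perp$ exchanges $D_{r,s}$ with $D_{s,r}$, and preserves the family of $(K,d)$-protocols. The same bound therefore holds for $|\mathbf E_{s,1}M-\mathbf E_{s,s}M|$. ■

### 5.2 Hidden variables

The following rounding step lets us avoid regularity assumptions on a model. By compactness, for any $\delta>0$ there are measurable maps $\psi\mapsto\hat\psi$ and $x\mapsto\hat x$, with finite ranges, such that $|c_{\hat\psi}(\hat x)-c_\psi(x)|\le\delta$ always. Running a $(K,d)$-protocol on rounded inputs gives a measurable $(K,d)$-protocol with finitely many concepts.

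**Theorem 5.2** *Every $(K,d)$-simulation of $\mathcal S_n$ with accuracy $\gamma$ satisfies*
$$K+d+1\ge(1-2\gamma)\,2^{n/2}/C.$$
*In particular, for each fixed $0<\gamma<1/2$, the least dimension of a hidden-variable model of accuracy $\gamma$ is $\Theta(2^{n/2})$.*

**Proof:** Run the simulation on rounded inputs. Its probability of output 1 is always within $\gamma+\delta$ of $\theta$. The means of $\theta$ under $D_{s,1}$ and $D_{1,s}$ differ by $(s-1)/(s+1)\ge1-4/N$. Averaging (6) over the random protocol gives
$$1-4/N-2\gamma-2\delta\le C(K+d+1)/\sqrt N.$$
Let $\delta\to0$, and absorb $4/N$ into the right side. The upper bound is Theorem 3.1. ■

We can now answer the physicist's colleague. Suppose his theory allows arbitrary mixtures of a deterministic class $\mathcal H$, and reproduces $\mathcal S_n$ with a fixed accuracy below $1/2$. Then $\mathcal H$ shatters $\Omega(2^{n/2})$ measurements. By Theorem 6.1 of [14], learning the p-concepts that his theory allows takes $\Omega(2^{n/2})$ examples, whereas learning $\mathcal S_n$ takes $O(n)$.

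Real variables of unlimited precision do not help him. Suppose the hidden state is a point of $\mathbb R^p$, and each outcome is determined by the signs of at most $\ell$ polynomials of degree at most $\ell$ in that point. The polynomials may depend on the measurement in any way. Lemma 2.2 bounds the VC-dimension by $O(p\lg(2\ell))$, so $p\lg(2\ell)=\Omega(2^{n/2})$.

### 5.3 Hypothesis spaces

An accurate hypothesis must distinguish distributions that are close together in the chain. This gives the correct dependence on the error.

**Theorem 5.3** *For $0<\epsilon\le1/1000$, the least pseudo dimension of an $\epsilon$-sufficient hypothesis space for $\mathcal S_n$ is $\Theta(\min\{2^n,2^{n/2}/\epsilon\})$.*

**Proof:** The upper bound is Theorem 3.1. Let $\mathcal G$ be $\epsilon$-sufficient, with $PD(\mathcal G)=d$. Since $d\ge1$, we may assume $N\ge10^6$. Increasing $\epsilon$ if necessary, we may also assume $\epsilon\ge N^{-1/2}$. We must show that $d=\Omega(\sqrt N/\epsilon)$, which is immediate if $d\ge N$.

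Set $r=s-2\lceil64\epsilon s\rceil$. Then $r$ is odd and $r\ge s/2$. The mean of $\theta$ is $1/2$ under $D_{s,s}$. Under $D_{r,s}$ it is
$$\frac r{r+s}\le\frac12-\frac{s-r}{4s}\le\frac12-32\epsilon.$$
Its standard deviation is at most $\epsilon$ in both cases.

Draw $(\psi,x)$ from the equal mixture of these two distributions, and round with $\delta=\epsilon$. For each value of $\hat\psi$, choose $g_{\hat\psi}\in\mathcal G$ within variational distance $\epsilon$ of $c_{\hat\psi}$ under the conditional law of $\hat x$. Writing $g=g_{\hat\psi}(\hat x)$, we have $\mathbf E|g-\theta|\le2\epsilon$ under the mixture. Hence
$$\mathbf E_{s,s}\left|g-\frac12\right|+\mathbf E_{r,s}\left|g-\frac r{r+s}\right|\le6\epsilon.$$

Let $M=1$ exactly when $g>1/2-16\epsilon$. This is the output of a $(0,d)$-protocol. Markov's inequality gives $\mathbf E_{s,s}M-\mathbf E_{r,s}M\ge5/8$.

On the other hand, the chain from $r$ to $s$ has $O(\epsilon N)$ steps. When $d<N$, inequality (5) bounds each step by $Cd/N^{3/2}$. Thus $5/8\le C\epsilon d/\sqrt N$. ■

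So any sample-size bound obtained from the pseudo dimension of a hypothesis space is exponential for this class, although the true sample complexity at fixed accuracy is $O(n)$.

### 5.4 The vector-in-subspace problem

To reach the exact promise $\theta\in\{0,1\}$, we add one step at each end of the chain. As in [15], protocols on real inputs are assumed to be measurable.

**Theorem 5.4** *Any public-coin protocol that distinguishes $\psi\in V$ from $\psi\perp V$ with error probability at most $1/3$ communicates $\Omega(\sqrt N)$ bits, regardless of the number of rounds.*

**Proof:** Let the protocol use $K\ge1$ bits, including the output, and put $u=K+3$. We may assume that $u\le\sqrt{s+1}/C$, for the constant $C$ of Lemma 2.3. Fix the public coins.

In the description of $D_{1,s}$ in Lemma 5.1, the range of $Q$ is spanned by a uniform unit vector $\phi\in S$, independent of $\psi$. Suppose instead that $(\psi,\phi)$ is a uniform orthogonal pair in $S$. We then obtain the invariant distribution with $\theta=0$.

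Fix the decomposition $U\oplus U'\oplus S$. The transcripts partition the pairs $(\psi,\phi)$ into at most $2^K$ product sets. For independent inputs, the sets having a side of measure below $e^{-u}$ have total probability at most $2^Ke^{-u}<1/20$. By Lemma 2.3, every other set keeps at least a fraction $1-Cu^2/N$ of its probability when the inputs are made orthogonal.

It follows that the acceptance probabilities under $D_{1,s}$ and under $\theta=0$ differ by at most $1/20+Cu^2/N$. By symmetry, the same holds for $D_{s,1}$ and $\theta=1$. Combining these bounds with (6), and averaging over the coins, we get
$$\frac13\le\frac1{10}+\frac{CK^2}{N}+\frac{CK}{\sqrt N}.$$
Hence $K=\Omega(\sqrt N)$. ■

## 6 Conclusions and open problems

We have shown that the two sources of uncertainty behind the p-concept model differ in a way that matters for learning. A system of $n$ spins is learnable from $O(n)$ examples, yet its simplest deterministic explanation has dimension of order $2^{n/2}$. Interaction does not reduce the total cost by more than a constant factor.

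Some quantitative questions remain. How does the least dimension of a hidden-variable model grow as $\gamma\to0$? We have placed it only between the orders $\sqrt N$ and $\min\{N,\sqrt N/\gamma\}$. The lower bound of Theorem 5.3 also applies to mixed states, but we do not know the correct dependence on $\epsilon$ for them.

Our measurements have exponentially long descriptions, and this is unavoidable. On a domain of $2^b$ measurements, a deterministic learner using $O(n)$ examples has only $2^{O(nb)}$ possible outputs. For fixed error, these form a sufficient space of pseudo dimension $O(nb)$. How close to this bound can one come with measurements made by small circuits?

Finally, the width of shattering characterizes the learnable p-concept classes. Is there a comparable combinatorial characterization of the classes that have small hidden-variable models?
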